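# Margin vs Discrepancy: the Optimal Constant

Claude

*Autonomous unpublished manuscript*

Linial and Shraibman proved that the margin of a sign matrix lies between its discrepancy and 8 times its discrepancy. We show that the best constant in the upper bound is exactly $2\pi$. This is smaller than the constant that their argument would give with the true value of Grothendieck's constant. The ratio $2\pi$ is approached by an explicit family of integer halfspaces, and by $n\times n$ matrices at a polynomial rate. The same examples show that the worst-case loss in margin from using only sign vectors is exactly $\pi/2$.

We also improve the lower bound. The margin of a non-constant sign matrix is at least $1.539$ times its discrepancy, and at least $\sqrt3-o(1)$ times its discrepancy as the latter tends to zero.

## 1. Introduction

A finite concept class can be written as a sign matrix $A=(a_{ij})$, with a row for each sample point and a column for each concept. Its suitability for large margin classification is measured by the *margin*

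$$m(A)=\sup\ \min_{i,j}\frac{a_{ij}\langle x_i,y_j\rangle}{\|x_i\|_2\|y_j\|_2},$$

where $x_i,y_j$ range over non-zero vectors in a Euclidean space (see [4, 12]).

The same matrix describes a two-party communication problem. A basic source of lower bounds for that problem is the *discrepancy*

$$\operatorname{disc}(A)=\min_P\ \max_{U,V}\ \Big|\sum_{i\in U,\,j\in V}p_{ij}a_{ij}\Big|.$$

Here $P$ is a probability distribution on the entries, $U$ is a set of rows and $V$ is a set of columns. Linial and Shraibman discovered that the two parameters are equivalent.

**Theorem 1.1 (Linial and Shraibman [12]).** *Every sign matrix $A$ satisfies $\operatorname{disc}(A)\le m(A)\le 8\operatorname{disc}(A)$.*

This equivalence is now a standard tool; see, *e.g.*, [5, 10, 11]. Its proof passes through $m_\nu(A)$, the largest margin attainable with $\pm1$ vectors, and shows that

$$m(A)\le K_G\,m_\nu(A)\le 4K_G\operatorname{disc}(A),$$

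where $K_G$ is Grothendieck's constant. We know of no better constant than $4K_G$ in the literature. A recent bound of Peng [13] gives $4K_G<7.12$. On the other hand, Saha *et al.* [14] proved that $K_G\ge 6\pi/11$, so this route cannot lead below $24\pi/11>6.85$.

We improve both inequalities of Theorem 1.1 and determine the optimal constant in the second.

**Theorem 1.2.** *Every non-constant sign matrix $A$ satisfies*

$$\frac{8}{3\sqrt3}\operatorname{disc}(A)\le m(A)<2\pi\operatorname{disc}(A).$$

*The constant $2\pi$ cannot be replaced by any smaller number.*

A constant matrix has margin and discrepancy equal to 1, so it has to be excluded from the left inequality.

Theorem 1.2 summarizes several more precise results. The first is the easy one.

**Theorem 3.1.** *Every sign matrix $A$ satisfies $\arcsin m(A)\le\frac\pi2 m_\nu(A)\le2\pi\operatorname{disc}(A)$.*

Its proof is a direct use of random hyperplane rounding [6, 8], and we claim no novelty for the method. Our main task is to show that no other method gives a better constant.

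If entries could be left undefined, there would be a natural candidate for an extremal matrix. One would take the signs of the inner products of high-dimensional unit vectors, and omit all pairs whose inner product is smaller in absolute value than a fixed gap. The difficulty lies in filling in the omitted entries. Blondal, Hatami, Hatami, Lalov and Tretiak [5] showed that the margin of every completion of such gap problems tends to zero as the dimension grows.

We obtain the gap from integrality instead, and let it shrink with the dimension. For an integer $k\ge2$, put $d=k^3$ and

$$X_k=\{x\in\mathbb Z^d:\ \|x\|_2^2\le (k+1)d/2\}.$$

Let $L_k$ be the sign matrix indexed by $X_k\times X_k$ whose $(x,y)$ entry is $+1$ if $\langle x,y\rangle\ge1$, and $-1$ if $\langle x,y\rangle\le0$.

**Theorem 4.1.** *As $k\to\infty$, each of the three quantities*

$$m(L_k),\qquad \frac\pi2\,m_\nu(L_k),\qquad 2\pi\operatorname{disc}(L_k)$$

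*equals $(1+O(1/k))\,k^{-4}$.*

The discrepancy of integer threshold matrices has been estimated before, notably by Goldmann, Håstad and Razborov [7], Hatami, Hosseini and Lovett [10], and Ahmed, Cheung, Hatami and Sareen [1]. From this line of work we take the idea of placing the hard distribution next to the threshold. Those papers concern orders of magnitude. An exact leading constant was found by Srinivasan and Yehudayoff [16] for a complex variant of the discrepancy of the greater-than matrix.

The new step here is to show that the signed hard distribution for $L_k$ is close, in operator norm, to a multiple of the projection onto linear functions. The Gaussian version of this projection is Grothendieck's classical example for $K_G\ge\pi/2$ (see [2, 8]).

The matrices $L_k$ are very large, but random submatrices of size polynomial in $k$ do just as well. Let $K(n)$ be the maximum of $m(A)/\operatorname{disc}(A)$ over $n\times n$ sign matrices.

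**Theorem 4.6.** *There is an absolute constant $C$ such that, for every $n$,*

$$2\pi-Cn^{-1/13}\le K(n)\le 2\pi-\frac{2\pi}{6n+1}.$$

The left inequality of Theorem 1.2 comes from the following bound.

**Theorem 5.1.** *If $A$ is a non-constant sign matrix and $\delta=\operatorname{disc}(A)$, then*

$$m(A)\ge\frac{\sqrt3\,\delta}{1+\min\{\delta,1/8\}}.$$

We do not determine the optimal constant on this side. It lies between $8/(3\sqrt3)=1.539\ldots$ and $2$.

Section 2 fixes notation and recalls the tools we need. Section 3 contains the rounding argument, and Section 4 the matching examples. Theorem 5.1 is proved in Section 5, and Section 6 lists the questions that remain.

## 2. Background and notation

**Basic notation.** All entries of a sign matrix are $+1$ or $-1$. We write $t_+=\max\{t,0\}$. Constants implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. The letter $c$ denotes a positive absolute constant whose value may change from line to line.

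**Discrepancy and sign vectors.** Let $\mathcal B_\square$ be the convex hull of the matrices $\pm\mathbf 1_U\mathbf 1_V^t$, and let $\mathcal B_\nu$ be the convex hull of the sign matrices of rank one. Then

$$\operatorname{disc}(A)=\max_{B\in\mathcal B_\square}\min_{i,j}a_{ij}b_{ij},\qquad m_\nu(A)=\max_{B\in\mathcal B_\nu}\min_{i,j}a_{ij}b_{ij}.\tag{2.1}$$

The first identity is the minimax theorem applied to $\sum p_{ij}a_{ij}b_{ij}$. The second is [12, equation (3.2)], and may be taken as the definition of $m_\nu$.

**Kernels.** A *kernel* is a function $K(x,y)$ on the product of two finite probability spaces. We identify it with the operator $(Kg)(x)=\mathbb E_yK(x,y)g(y)$ between the corresponding $L^2$ spaces, and write $\|K\|$ for its operator norm. We also put

$$\|K\|_1=\mathbb E|K|,\qquad \|K\|_2=(\mathbb E|K|^2)^{1/2},\qquad \|K\|_\square=\max_{U,V}\big|\mathbb E\,\mathbf 1_U(x)K(x,y)\mathbf 1_V(y)\big|.$$

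Recall that $\|K\|\le\|K\|_2$ and $\|K\otimes K'\|=\|K\|\,\|K'\|$.

**Probabilistic tools.** Grothendieck's identity [6, 8] states that, for unit vectors $x,y$ and a standard Gaussian vector $g$,

$$\mathbb E\,\operatorname{sign}\langle g,x\rangle\operatorname{sign}\langle g,y\rangle=\frac2\pi\arcsin\langle x,y\rangle.\tag{2.2}$$

The Paley–Zygmund inequality states that $\Pr(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for every non-zero random variable $Y\ge0$.

Finally, let $\mathcal F$ be a finite family of real functions on a finite probability space. Let $x_1,\dots,x_n$ be independent samples, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Symmetrization and contraction [15, Lemmas 26.2 and 26.9] give

$$\mathbb E\max_{f\in\mathcal F}\Big(\frac1n\sum_i f(x_i)_+-\mathbb Ef_+\Big)\le 2\,\mathbb E\max_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(x_i).\tag{2.3}$$

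## 3. Margin is at most $2\pi$ times discrepancy

**Theorem 3.1.** *Every sign matrix $A$ satisfies $\arcsin m(A)\le\frac\pi2 m_\nu(A)\le2\pi\operatorname{disc}(A)$.*

**Proof.** Let $x_i,y_j$ be unit vectors with $a_{ij}\langle x_i,y_j\rangle\ge\gamma$ for all $i,j$. By (2.2), the matrix with entries $b_{ij}=\frac2\pi\arcsin\langle x_i,y_j\rangle$ belongs to $\mathcal B_\nu$. Since arcsin is odd and increasing, $a_{ij}b_{ij}\ge\frac2\pi\arcsin\gamma$. The first inequality now follows from (2.1).

A sign matrix of rank one is a signed sum of four matrices of the form $\mathbf 1_U\mathbf 1_V^t$. Hence $\mathcal B_\nu\subset4\mathcal B_\square$, and (2.1) gives $m_\nu(A)\le4\operatorname{disc}(A)$, as already noted in [12]. □

Since $m(A)>0$ and $\arcsin t>t$ on $(0,1]$, it follows that $m(A)<2\pi\operatorname{disc}(A)$.

## 4. The constant $2\pi$ is optimal

**Theorem 4.1.** *As $k\to\infty$, each of $m(L_k)$, $\frac\pi2m_\nu(L_k)$ and $2\pi\operatorname{disc}(L_k)$ equals $(1+O(1/k))\,k^{-4}$.*

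We begin by describing the distribution that witnesses the small discrepancy of $L_k$.

**The hard distribution.** Let $\xi$ be half the sum of $2k$ independent uniform signs, and let $\mu$ be its law. Thus $\xi$ is symmetric and integer-valued, its variance is $v=k/2$, and

$$\mathbb Ee^{it\xi}=\cos^{2k}(t/2).$$

The even moments of $\xi$ are at most those of a centred Gaussian of variance $v$. In particular, $\mathbb E\xi^4\le3v^2$ and $\mathbb E\xi^6\le15v^3$.

Let $x,y$ be independent vectors with law $\mu^d$, where $d=k^3$. Define

$$W(x,y)=\mathbf 1[\langle x,y\rangle=1]-\mathbf 1[\langle x,y\rangle=0],\qquad \rho=\|W\|_1.$$

On $X_k\times X_k$, the non-zero values of $W$ agree with $L_k$. Our distribution on the entries of $L_k$ is proportional to $\mu^d(x)\mu^d(y)|W(x,y)|$.

We shall compare $W$ with the kernel

$$\Pi(x,y)=\langle x,y\rangle/v.$$

The functions $x_i/\sqrt v$ are orthonormal, so $\Pi$ is the orthogonal projection of $L^2(\mu^d)$ onto their span.

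### 4.1. Proof of Theorem 4.1

The comparison is made one frequency at a time. For $0\le\theta\le\pi$, consider the kernels

$$C_\theta(a,b)=\cos(\theta ab),\qquad S_\theta(a,b)=\sin(\theta ab),\qquad T_\theta=C_\theta+iS_\theta$$

on $L^2(\mu)$. The operator $C_\theta$ vanishes on odd functions, and its range consists of even functions. For $S_\theta$ the two parities are exchanged. Consequently $\|T_\theta\|=\max\{\|C_\theta\|,\|S_\theta\|\}$.

Throughout this subsection we write

$$s=v\theta,\qquad \chi=\chi(\theta)=\mathbb E\cos(\theta\xi\eta),$$

where $\eta$ is an independent copy of $\xi$. Note that $|\chi|\le\|T_\theta\|$.

The first lemma shows that only small frequencies matter. It is important that the bound is uniform in $k$.

**Lemma 4.2.** *For $0\le\theta\le\pi$ we have $\|T_\theta\|\le\exp(-c\min\{s^2,1\})$.*

**Proof.** We may assume that $\theta>0$. Let $\xi,\xi',\eta,\eta'$ be independent with law $\mu$, and put $Y=\sin^2(\theta(\xi-\xi')/2)$. Averaging first over $\eta$ and $\eta'$, we get

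$$\|T_\theta\|^4\le\operatorname{tr}\big((T_\theta T_\theta^*)^2\big)=\mathbb Ee^{i\theta(\xi-\xi')(\eta-\eta')}=\mathbb E(1-Y)^{2k}.$$

Let $u=\min\{k\theta^2,1\}$. Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$,

$$\mathbb EY=\tfrac12\big(1-\cos^{4k}(\theta/2)\big)\ge\tfrac12(1-e^{-u/2})\ge u/8.$$

Also $\mathbb E(\xi-\xi')^4\le3k^2$, and therefore

$$\mathbb EY^2\le\min\{3k^2\theta^4/16,\,1\}\le u^2.$$

By the Paley–Zygmund inequality, $Y\ge u/16$ with probability at least $1/256$. Hence

$$\|T_\theta\|^4\le1-\frac{1-e^{-ku/8}}{256}.$$

The lemma follows because $ku=\min\{4s^2,k\}\ge\min\{s^2,1\}$. □

The kernels $\cos(\theta\langle x,y\rangle)$ and $\sin(\theta\langle x,y\rangle)$ are the real and imaginary parts of $T_\theta^{\otimes d}$. Conjugating a kernel preserves its norm, so

$$\|\cos(\theta\langle x,y\rangle)\|,\ \|\sin(\theta\langle x,y\rangle)\|\le\exp(-cd\min\{s^2,1\}).\tag{4.1}$$

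At small frequencies the sine kernel is nearly a multiple of $\Pi$.

**Lemma 4.3.** *For $0\le s\le1$,*

$$\big\|\sin(\theta\langle x,y\rangle)-s\chi^{d-1}\Pi\big\|=O\big(\sqrt d\,s^3e^{-cds^2}\big).$$

**Proof.** For $I\subset[d]$, let $H_I$ be the space of functions that are odd in each coordinate in $I$ and even in each of the others. These spaces form an orthogonal decomposition of $L^2(\mu^d)$. Expanding the imaginary part of $T_\theta^{\otimes d}$ gives

$$\sin(\theta\langle x,y\rangle)=\sum_{|I|\text{ odd}}(-1)^{(|I|-1)/2}K_I,\qquad K_I=\prod_{j\in I}S_\theta(x_j,y_j)\prod_{j\notin I}C_\theta(x_j,y_j).$$

The operator $K_I$ maps $H_I$ into itself and vanishes on the other summands. The same holds for the kernel $x_jy_j/v$ and the summand $H_{\{j\}}$. Thus the operator in the lemma is block diagonal, and it suffices to bound each block.

The blocks with $|I|$ even are zero. Since $\|S_\theta\|\le\|S_\theta\|_2\le s$, a block with $|I|\ge3$ has norm at most $s^3\|T_\theta\|^{d-3}$. By Lemma 4.2 this is within the required bound.

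Now let $|I|=1$. Write $\Pi_1(a,b)=ab/v$ and $G=C_\theta^{\otimes(d-1)}$. Up to the order of the coordinates, the block is

$$(S_\theta-s\Pi_1)\otimes G+s\Pi_1\otimes(G-\chi^{d-1}),\tag{4.2}$$

where $\chi^{d-1}$ is regarded as a constant kernel. From $|\sin t-t|\le|t|^3/6$ we get

$$\|S_\theta-s\Pi_1\|_2\le\theta^3\,\mathbb E\xi^6/6\le\tfrac52s^3.$$

So the first term of (4.2) has norm $O(s^3e^{-cds^2})$.

For the second term, put $\omega=\mathbb E\cos^2(\theta\xi\eta)$. The kernel $G$ has mean $\chi^{d-1}$ and second moment $\omega^{d-1}$, whence

$$\|G-\chi^{d-1}\|_2^2=\omega^{d-1}-\chi^{2(d-1)}\le d\,(\omega-\chi^2)\,\omega^{d-2}.$$

Here $\omega-\chi^2$ is the variance of $\cos(\theta\xi\eta)$, so

$$\omega-\chi^2\le\mathbb E(1-\cos(\theta\xi\eta))^2\le\tfrac14\theta^4(\mathbb E\xi^4)^2\le\tfrac94s^4.$$

Moreover $2\theta\le2/v<\pi$, so Lemma 4.2 applies at $2\theta$. It gives $\omega=\frac12(1+\chi(2\theta))\le e^{-cs^2}$. As $\|\Pi_1\|=1$, the second term of (4.2) has norm $O(\sqrt d\,s^3e^{-cds^2})$. □

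We next integrate over the frequencies.

**Lemma 4.4.** *As $k\to\infty$, we have $\rho=\Theta(k^{-5/2})$ and*

$$\big\|W-\rho k^{-4}\,\Pi\big\|=O(\rho k^{-5}).$$

**Proof.** For integers $z$ and $j$ we have $\mathbf 1[z=j]=\frac1\pi\int_0^\pi\cos(\theta(z-j))\,d\theta$. Together with $\mathbb Ee^{i\theta\langle x,y\rangle}=\chi^d$, this yields

$$W=\frac1\pi\int_0^\pi\Big(\sin\theta\,\sin(\theta\langle x,y\rangle)-(1-\cos\theta)\cos(\theta\langle x,y\rangle)\Big)\,d\theta\tag{4.3}$$

and

$$\rho=\frac1\pi\int_0^\pi(1+\cos\theta)\,\chi^d\,d\theta.\tag{4.4}$$

By Lemma 4.2 and (4.1), the range $s>1$ contributes $O(e^{-cd})$ to each integral, in operator norm in the case of (4.3). This is smaller than any fixed power of $1/k$.

For $0\le s\le1$ we have $\frac12\le1-s^2/2\le\chi\le e^{-cs^2}$. The bound on fourth moments gives $\chi=e^{-s^2/2}+O(s^4)$. Hence, for $N\in\{d-1,d\}$,

$$\chi^N=e^{-Ns^2/2}+O(ds^4e^{-cds^2}).$$

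For each fixed $j\ge0$ we have $\int_0^1s^je^{-cds^2}ds=O(d^{-(j+1)/2})$. It follows that

$$\int_0^1\chi^d\,ds=\sqrt{\frac\pi2}\,\frac{1+O(1/d)}{d^{1/2}},\qquad \int_0^1s^2\chi^{d-1}\,ds=\sqrt{\frac\pi2}\,\frac{1+O(1/d)}{d^{3/2}}.\tag{4.5}$$

Substitute $\theta=s/v$ in (4.4), and use $1+\cos(s/v)=2+O(s^2)$. This gives

$$\rho=\sqrt{\frac2\pi}\,\frac{1+O(1/d)}{v\,d^{1/2}}=\Theta(k^{-5/2}).$$

Now define

$$\lambda=\frac1{\pi v}\int_0^1\sin(s/v)\,s\chi^{d-1}\,ds.$$

Since $\sin(s/v)=(s/v)(1+O(s^2))$ and $2vd=k^4$, we obtain from (4.5) that

$$\lambda=\frac{1+O(1/d)}{\sqrt{2\pi}\,v^2d^{3/2}}=(1+O(1/d))\,\rho k^{-4}.$$

In the range $s\le1$ of (4.3), apply Lemma 4.3 to the sine kernel and (4.1) to the cosine kernel. The result is

$$\begin{aligned}\|W-\lambda\Pi\|&=O\Big(\frac1v\int_0^1\Big(\frac sv\sqrt d\,s^3+\frac{s^2}{v^2}\Big)e^{-cds^2}\,ds+e^{-cd}\Big)\\&=O\Big(\frac1{v^2d^{3/2}}\Big(\frac1{\sqrt d}+\frac1v\Big)\Big)=O(\lambda/k).\end{aligned}$$

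Together with the estimate for $\lambda$, this proves the lemma. □

The factor $2\pi$ enters through the next lemma. Its proof uses the integral formula for the first absolute moment, familiar from Haagerup's work on Khintchine's inequality [9].

**Lemma 4.5.** $\displaystyle\|\Pi\|_\square\le\frac1{2\pi}\Big(1+\frac1{4k}\Big)^2.$

**Proof.** We have $\langle\mathbf 1_U,\Pi\mathbf 1_V\rangle=\langle\Pi\mathbf 1_U,\Pi\mathbf 1_V\rangle$. So it suffices to show, for every $U$, that

$$\|\Pi\mathbf 1_U\|_{L^2}\le\frac1{\sqrt{2\pi}}\Big(1+\frac1{4k}\Big).$$

For a suitable unit vector $a\in\mathbb R^d$, the symmetric random variable $Z=\langle a,x\rangle/\sqrt v$ satisfies

$$\|\Pi\mathbf 1_U\|_{L^2}=\mathbb E\,\mathbf 1_UZ\le\tfrac12\mathbb E|Z|.$$

Its characteristic function is $\varphi(t)=\prod_j\cos^{2k}(a_jt/\sqrt{2k})$. We claim that

$$\varphi(t)\ge e^{-t^2/2}\Big(1-\frac{t^4}{4k}\Big).$$

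Put $b=t^2/(2k)$. If $b>1$, the right-hand side is negative, whereas $\varphi\ge0$. If $b\le1$, the inequalities $\cos^2z\ge1-z^2$ and $1-b\ge e^{-b}(1-b^2)$ give

$$\varphi(t)\ge\prod_j(1-a_j^2b)^k\ge(1-b)^k\ge e^{-kb}(1-kb^2),$$

which is the claim. Consequently,

$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt\le\frac2\pi\int_0^\infty\Big(\frac{1-e^{-t^2/2}}{t^2}+\frac{t^2e^{-t^2/2}}{4k}\Big)dt=\sqrt{\frac2\pi}\Big(1+\frac1{4k}\Big).\qquad\square$$

**Proof of Theorem 4.1.** Assign the vector $(x,1/\sqrt2)$ to row $x$ of $L_k$, and the vector $(y,-1/\sqrt2)$ to column $y$. Their inner product is $\langle x,y\rangle-\frac12$. It has the correct sign, and its absolute value is at least $\frac12$. Both vectors have squared length at most $((k+1)d+1)/2$. Therefore

$$m(L_k)\ge\frac1{k^4+k^3+1}.\tag{4.6}$$

We turn to the discrepancy. Every kernel satisfies $\|K\|_\square\le\|K\|$, so Lemmas 4.4 and 4.5 give

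$$\|W\|_\square\le(1+O(1/k))\frac{\rho}{2\pi k^4}.\tag{4.7}$$

Little mass is lost by restricting to $X_k$. Indeed, comparison with Gaussian moments shows that

$$\mathbb Ee^{t\xi^2/v}\le(1-2t)^{-1/2}\le e^{t+2t^2}\qquad(0\le t\le1/4).$$

Taking $t=1/(4k)$ in Markov's inequality, we get

$$\Pr(x\notin X_k)=\Pr\big(\|x\|_2^2/v>(1+1/k)d\big)\le e^{d(2t^2-t/k)}=e^{-k/8}.\tag{4.8}$$

Hence the total weight of $\mu^d(x)\mu^d(y)|W(x,y)|$ on $X_k\times X_k$ is at least $\rho-2e^{-k/8}=(1-O(1/k))\rho$. Normalize these weights to a probability distribution. Since $|W|L_k=W$ on $X_k\times X_k$, this distribution shows that, for large $k$,

$$\operatorname{disc}(L_k)\le\frac{\|W\|_\square}{\rho-2e^{-k/8}}\le\frac{1+O(1/k)}{2\pi k^4}.$$

Combining this with (4.6) and Theorem 3.1, we conclude that

$$\frac1{k^4+k^3+1}\le m(L_k)\le\frac\pi2m_\nu(L_k)\le2\pi\operatorname{disc}(L_k)\le\frac{1+O(1/k)}{k^4}.\qquad\square$$

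**Remark.** It is observed in [12] that using only sign vectors costs at most a factor $K_G$ in the margin. Theorems 3.1 and 4.1 show that $\sup_A m(A)/m_\nu(A)$ is exactly $\pi/2$. In the terminology of [3], $m(A)$ and $m_\nu(A)$ are the quantum and classical worst-case values of the XOR game with predicate $A$. So $\pi/2$ is also the supremum of the quantum advantage in these games.

### 4.2. Examples of polynomial size

**Theorem 4.6.** *There is an absolute constant $C$ such that, for every $n$,*

$$2\pi-Cn^{-1/13}\le K(n)\le 2\pi-\frac{2\pi}{6n+1}.$$

We need a sampling estimate for the cut norm. Estimates of this kind are well known, and we include a short proof of a version in terms of $\|K\|_2$.

**Lemma 4.7.** *Let $K$ be a real kernel. Sample rows $x_1,\dots,x_n$ and columns $y_1,\dots,y_n$ independently. Regard $K_n(i,j)=K(x_i,y_j)$ as a kernel on $[n]\times[n]$ with the uniform measure. Then*

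$$\mathbb E\|K_n\|_\square\le\|K\|_\square+4\|K\|_2/\sqrt n.$$

**Proof.** First sample only the rows, and put $K'(i,y)=K(x_i,y)$. Let $\mathcal F$ consist of the functions $\pm K\mathbf 1_V$. Optimizing over the set of rows gives

$$\|K\|_\square=\max_{f\in\mathcal F}\mathbb Ef_+,\qquad \|K'\|_\square=\max_{f\in\mathcal F}\frac1n\sum_if(x_i)_+.$$

By (2.3) and the Cauchy–Schwarz inequality,

$$\mathbb E\|K'\|_\square-\|K\|_\square\le2\,\mathbb E\,\mathbb E_y\Big|\frac1n\sum_i\epsilon_iK(x_i,y)\Big|\le\frac{2\|K\|_2}{\sqrt n}.$$

Now condition on the rows and apply the same argument to the columns of $K'$. Since $\mathbb E\|K'\|_2\le\|K\|_2$, the lemma follows. □

**Proof of Theorem 4.6.** An $n\times n$ sign matrix has margin at least $1/\sqrt n$, as one sees by using its rows and the standard basis. Since $\arcsin t\ge t+t^3/6$ on $[0,1]$, Theorem 3.1 gives

$$\Big(1+\frac1{6n}\Big)m(A)\le2\pi\operatorname{disc}(A).$$

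This is the upper bound.

For the lower bound we may assume that $n$ is large. Let $k=\lfloor n^{1/13}\rfloor$, and sample $W_n$ from $W$ as in Lemma 4.7. By Lemma 4.4, $\rho n=\Omega(k^{21/2})$. As $\|W\|_2^2=\rho$, we have

$$\|W\|_2/\sqrt n=\rho/\sqrt{\rho n}=O(\rho k^{-5}).$$

Thus Lemma 4.7 and (4.7) give $\mathbb E\|W_n\|_\square\le(1+O(1/k))\rho/(2\pi k^4)$. Consider the following three events.

1. $\|W_n\|_\square\le(1+1/k)\,\mathbb E\|W_n\|_\square$. By Markov's inequality, this has probability at least $1/(k+1)$.
2. $\|W_n\|_1\ge(1-1/k)\rho$. The random variable $\|W_n\|_1$ has mean $\rho$. Its variance is at most $2\rho/n$, since entries that share neither a row nor a column are independent. So this event fails with probability at most $2k^2/(\rho n)=o(1/k)$.
3. All $2n$ sampled vectors lie in $X_k$. By (4.8), this fails with probability at most $2ne^{-k/8}=o(1/k)$.

Some sample therefore satisfies all three. For this sample, let $a_{ij}=L_k(x_i,y_j)$. The vectors used for (4.6) show that $m(A)\ge1/(k^4+k^3+1)$. The distribution proportional to $|W_n|$ shows that

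$$\operatorname{disc}(A)\le\frac{\|W_n\|_\square}{\|W_n\|_1}\le\frac{1+O(1/k)}{2\pi k^4}.$$

Hence $K(n)\ge2\pi-O(1/k)$. □

## 5. Lower bounds on margin

By (2.1), discrepancy is witnessed by an average of signed rectangles. Giving each rectangle its own coordinate proves that $m(A)\ge\operatorname{disc}(A)$. When $A$ is not constant, rectangles of both signs must occur. We gain by representing a positive and a negative rectangle together in one plane.

**Theorem 5.1.** *If $A$ is a non-constant sign matrix and $\delta=\operatorname{disc}(A)$, then*

$$m(A)\ge\frac{\sqrt3\,\delta}{1+\min\{\delta,1/8\}}.$$

The lengths of the vectors will be controlled by an elementary inequality.

**Lemma 5.2.** *Let $\alpha\ge\beta\ge\delta>0$ with $\alpha+\beta=1$, and define*

$$h(p,p')=\alpha p+\beta p'-\sqrt{\alpha\beta}\,pp'.$$

*Suppose that $p,q,r,p',q',r'\in[0,1]$ satisfy $r\ge p+q-1$ and $r'\le\min\{p',q'\}$. Suppose also that $b=\alpha r-\beta r'$ satisfies $|b|\ge\delta$. Then*

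$$h(p,p')+h(q,q')\le1+|b|-\delta+\min\{\delta,1/8\}.$$

**Proof.** Put $w=\sqrt{\alpha/\beta}\ge1$, so that $\sqrt{\alpha\beta}=w\beta=\alpha/w$. By symmetry we may assume that $z=q'\le p'$. Let

$$\Delta=h(p,p')+h(q,q')-1=\alpha(p+q-1)+\beta(p'+z-1)-w\beta(pp'+qz).$$

The coefficients of $p$ and $q$ satisfy $0\le\alpha-w\beta p'\le\alpha-w\beta z$. Since $p+q\le1+r$ and $q\le1$, replacing $(p,q)$ by $(r,1)$ cannot decrease this expression. Thus

$$\Delta\le\alpha r+\beta(p'+z-1)-w\beta(rp'+z).$$

The right-hand side is affine in $p'\in[z,1]$, so it is largest at an endpoint. Put $t=\alpha r-\beta z$, and note that $t\le b\le|b|$. The value at $p'=1$ is

$$(1-1/w)(\alpha r-w\beta z)\le(1-1/w)\,t.$$

The value at $p'=z$ is $(1-z/w)\,t-\beta Q$, where

$$Q=1-3z+wz+z^2/w=(1-z)^2+(w-1)z(1-z/w)\ge0.$$

In both cases the coefficient of $t$ lies in $[0,1]$. Using $t\le\delta+(|b|-\delta)$ and $\beta\ge\delta$, we obtain

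$$\Delta\le|b|-\delta+\delta\max\{1-1/w,\ 1-z/w-Q\}.$$

Both terms in the maximum are at most $\min\{1,w/4\}$. For the first term this follows from $(w-2)^2\ge0$. For the second,

$$1-z/w-Q=z(3-w-1/w)-z^2/w\le z-z^2/w\le\min\{1,w/4\}.$$

Finally, $\delta w/4\le\beta w/4=\sqrt{\alpha\beta}/4\le1/8$. □

**Proof of Theorem 5.1.** We have $\delta>0$ by Theorem 3.1. By (2.1), there is a matrix $B\in\mathcal B_\square$ with $a_{ij}b_{ij}\ge\delta$ for all $i,j$. Grouping the rectangles by sign, write

$$b_{ij}=\alpha\Pr(i\in U,\,j\in V)-\beta\Pr(i\in U',\,j\in V').$$

Here $\alpha,\beta\ge0$, $\alpha+\beta=1$, and $U\times V$ and $U'\times V'$ are random rectangles. We take the two rectangles to be independent of each other, on a finite probability space $\Omega$. Both signs occur in $A$, so $\alpha,\beta\ge\delta$. Replacing $A$ by $-A$ if necessary, we may assume that $\alpha\ge\beta$.

Let $f,f',g,g'$ be the unit vectors in the plane at angles $0^\circ,120^\circ,30^\circ,270^\circ$, respectively. Then

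$$\langle f,g\rangle=-\langle f',g'\rangle=\tfrac{\sqrt3}2,\qquad\langle f,g'\rangle=\langle f',g\rangle=0,\qquad\langle f,f'\rangle=\langle g,g'\rangle=-\tfrac12.$$

In the Euclidean space $L^2(\Omega;\mathbb R^2)$, define

$$x_i=\sqrt\alpha\,\mathbf 1[i\in U]\,f+\sqrt\beta\,\mathbf 1[i\in U']\,f',\qquad y_j=\sqrt\alpha\,\mathbf 1[j\in V]\,g+\sqrt\beta\,\mathbf 1[j\in V']\,g'.$$

These vectors satisfy $\langle x_i,y_j\rangle=\frac{\sqrt3}2b_{ij}$. In particular, they are non-zero.

Fix $i$ and $j$. Let $p,p',q,q'$ be the probabilities of the events $i\in U$, $i\in U'$, $j\in V$ and $j\in V'$, respectively. By independence, $\|x_i\|^2=h(p,p')$ and $\|y_j\|^2=h(q,q')$. Lemma 5.2 applies with $r=\Pr(i\in U,\,j\in V)$ and $r'=\Pr(i\in U',\,j\in V')$. Writing $\tau=\min\{\delta,1/8\}$, we get

$$\frac{a_{ij}\langle x_i,y_j\rangle}{\|x_i\|\,\|y_j\|}\ge\frac{\sqrt3\,|b_{ij}|}{\|x_i\|^2+\|y_j\|^2}\ge\frac{\sqrt3\,|b_{ij}|}{|b_{ij}|+1-\delta+\tau}\ge\frac{\sqrt3\,\delta}{1+\tau}.$$

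The last step uses $|b_{ij}|\ge\delta$ and $1-\delta+\tau>0$. □

Since $\sqrt3/(1+\frac18)=8/(3\sqrt3)$, Theorem 1.2 follows from Theorems 3.1, 4.1 and 5.1.

## 6. Discussion and open problems

Over all sign matrices, the optimal constants in Theorem 1.1 are now known to be $1$ and $2\pi$, and only constant matrices attain the first. The optimal lower constant for non-constant matrices remains open. The matrix $(1\ \ {-1})$ has margin $1$ and discrepancy $\frac12$, so this constant is at most 2.

**Question 6.1.** *Does every non-constant sign matrix satisfy $m(A)\ge2\operatorname{disc}(A)$?*

A positive answer would have to use the fact that every entry of $A$ is defined, which the proof of Theorem 5.1 does not. To see this, consider

$$\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix},$$

and regard the zeros as undefined entries. This matrix is the difference of two rectangles, so its discrepancy is at least $\frac12$. Its largest singular value is $\sqrt3$, so averaging over the six defined entries bounds its margin by $\sqrt3/2$. The ratio is therefore at most $\sqrt3$.

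Theorem 4.6 shows that $2\pi-K(n)=n^{-\Theta(1)}$. We have not tried to optimize the exponent $1/13$, and it would be interesting to find the true rate.

## References

[1] Ahmed, M., Cheung, T.-M., Hatami, H. and Sareen, K. (2023) Communication complexity and discrepancy of halfplanes. ECCC Report TR23-050.

[2] Alon, N. and Naor, A. (2006) Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35** 787–803.

[3] Ambainis, A., Bačkurs, A., Balodis, K., Škuškovniks, A., Smotrovs, J. and Virza, M. (2011) Worst case analysis of non-local games. arXiv:1112.2856.

[4] Ben-David, S., Eiron, N. and Simon, H. U. (2002) Limitations of learning via embeddings in Euclidean half spaces. *J. Machine Learning Research* **3** 441–461.

[5] Blondal, A., Hatami, H., Hatami, P., Lalov, C. and Tretiak, S. (2025) Borsuk–Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294.

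[6] Goemans, M. X. and Williamson, D. P. (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. Assoc. Comput. Mach.* **42** 1115–1145.

[7] Goldmann, M., Håstad, J. and Razborov, A. (1992) Majority gates vs. general weighted threshold gates. *Comput. Complexity* **2** 277–300.

[8] Grothendieck, A. (1953) Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* **8** 1–79.

[9] Haagerup, U. (1981) The best constants in the Khintchine inequality. *Studia Math.* **70** 231–283.

[10] Hatami, H., Hosseini, K. and Lovett, S. (2022) Sign-rank vs. discrepancy. *Theory of Computing* **18** (19) 1–22.

[11] Lee, T., Shraibman, A. and Špalek, R. (2008) A direct product theorem for discrepancy. In *Proc. 23rd IEEE Conference on Computational Complexity*, pp. 71–80.

[12] Linial, N. and Shraibman, A. (2009) Learning complexity vs communication complexity. *Combin. Probab. Comput.* **18** 227–245.

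[13] Peng, B. (2026) Certified Fourier rounding for the real Grothendieck inequality. arXiv:2610.24417.

[14] Saha, R., Li, A., Xue, A., Chaudhuri, S., Klivans, A., Kothari, P. K. and Meka, R. (2026) New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158.

[15] Shalev-Shwartz, S. and Ben-David, S. (2014) *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press.

[16] Srinivasan, S. and Yehudayoff, A. (2023) The discrepancy of greater-than. arXiv:2309.08703.
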